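# Interview Hoarding with Unequal Capacities under Common Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manjunath and Morrill show that, under common preferences, interview hoarding does no harm when all doctors and hospitals have the same interview capacity. We ask what happens when capacities differ within each side. We keep common preferences and non-strategic behavior, draw capacities independently from two bounded distributions, and scale them up while keeping them small relative to the market. Outside a knife-edge case involving atoms, we find the limiting match rate exactly. Among the doctors who receive interviews, those above a capacity threshold match and those below it do not, whatever their rank. With equally many doctors and hospitals, the match rate tends to one if and only if the two mean capacities are equal and do not exceed the sum of the two minimum capacities. Finally, suppose that doctors have more total capacity than hospitals, and that hospital capacity is continuously distributed on an interval. The cap on doctors that equates the two totals is optimal in every such market if and only if hospital capacity has decreasing mean residual life.

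## 1 Introduction

A doctor in the residency match can only be assigned to a program that has interviewed her. Manjunath and Morrill (2023) identify a cost of this requirement. A doctor who accepts interviews that are worse than her eventual match takes slots that others could have used. They call this *interview hoarding*. Their remedy is balance: under common preferences, if every agent has the same interview capacity, the final matching is stable.

A clearinghouse can impose a ceiling on interviews, but it can hardly impose a floor. Doctors differ in time and money, and programs differ in staff. So a policy can balance the two sides on average and still leave large differences within each side. Is balance on average enough? If not, how many positions go unfilled, and who is left out?

We answer these questions in Manjunath and Morrill's model with common preferences and non-strategic agents. Capacities are independent draws from one bounded distribution for doctors and another for hospitals. We study the limit in which capacities are large and the market is larger still. Apart from one knife-edge configuration of atoms, the distributions are arbitrary.

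Our main result (Theorem 1) is a formula for the limiting match rate. It shows that balance on average is not enough. Suppose that the two sides have the same size and the same capacity distribution. If capacity is uniform between zero and twice its mean, the match rate tends to $1/\sqrt2$, or about 71%. Other distributions push it arbitrarily close to zero, even though almost every interview slot is used.

The theorem also says who is unmatched. Rank determines whether a doctor receives interviews, and where. Among those who receive them, capacity determines who matches. A highly ranked doctor whose capacity is below a threshold spends all her interviews on hospitals that end up with someone better. A much weaker doctor whose capacity is above the same threshold is matched.

We draw two conclusions for policy. First, moderate dispersion costs nothing in the limit. With sides of equal size, almost everyone matches exactly when the mean capacities agree and the two minimum capacities add up to at least that mean (Proposition 1).

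Second, suppose that doctors have excess total capacity and that hospital capacity is continuously distributed on an interval. Tightening a cap on doctors weakly helps until the two totals are equal. Stopping there is always optimal if and only if hospital capacity has decreasing mean residual life (Proposition 2). Every log-concave density has this property.

### 1.1 Related Literature

The two-phase model is due to Echenique, González, Wilson, and Yariv (2022). The closest paper to ours is Manjunath and Morrill (2023). Their welfare theorem allows unequal capacities, but their results on match rates assume one capacity for each side. They note by example that their characterization of stability under common preferences fails without that assumption. When both distributions are degenerate, Theorem 1 recovers the limit of their count of matches.

Lee and Schwarz (2017) show that unemployment depends on the overlap between interview sets. Kadam (2015) shows that strong candidates can go unmatched when interviews are chosen strategically. Allman and Ashlagi (2023) bound the match rate from below in random markets with idiosyncratic tastes and a common interview limit per doctor and per position. Allman, Ashlagi, Saberi, and Yu (2025), Ashlagi, Chen, Roghani, and Saberi (2025), and Babaioff, Gil, and Romm (2026) design interview procedures that achieve interim stability. We take the dispersion of capacities as given and compute its cost.

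Gai, Mathieu, Reynier, and de Montgolfier (2006) study stable many-to-many matching under a global ranking in peer-to-peer networks. They use the greedy construction that we use in Section 3.1, and they observe in simulations that random quotas destroy the block structure that equal quotas produce. Their model has no second phase.

Two ideas come from other fields. Our threshold resembles the constant waiting time in the fluid model of an overloaded queue with impatient customers (Whitt, 2006). Our key inequality, Lemma 4, is modeled on the entropy method for conservation laws (Kruzhkov, 1970), in the form that compares a solution with a family of stationary ones (Audusse and Perthame, 2005). Our proofs use no results from either field.

### 1.2 Motivating Example

Consider four doctors and four hospitals, and suppose that everyone prefers partners with lower indices. If every capacity is two, then $d_i$ is matched with $h_i$ for each $i$.

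Now let the capacities on each side be $3,1,3,1$, in order of rank. The average is still two. The interviews and the final matching are:

| | $d_1$ | $d_2$ | $d_3$ | $d_4$ |
|---|---|---|---|---|
| Interviews | $h_1,h_2,h_3$ | $h_1$ | $h_1,h_3,h_4$ | $h_3$ |
| Match | $h_1$ | none | $h_3$ | none |

Every slot is used, yet half of the market is unmatched. Both sides hoard: $d_1$ takes the only slot of $h_2$, and $h_1$ takes the only slot of $d_2$. Doctor $d_3$ is ranked below $d_2$, but she has enough capacity to get past the hospital that is already spoken for.

## 2 The Model

The **doctors** are $D=\{d_1,d_2,\dots\}$ and the **hospitals** are $H=\{h_1,h_2,\dots\}$. Both sets are finite, and each hospital has one position. Preferences are **common**: every partner is acceptable, and everyone prefers partners with lower indices. Doctor $d_i$ has **interview capacity** $\kappa_i$, and hospital $h_j$ has interview capacity $\iota_j$.

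*Phase 1.* The interviews form a pairwise stable many-to-many matching subject to the capacities. That is, if a doctor and a hospital do not interview, then one of them has filled its capacity with partners it prefers.

*Phase 2.* The final matching is the outcome of deferred acceptance (Gale and Shapley, 1962), with preferences restricted to interview partners.

Under common preferences, neither phase depends on which side proposes. Let $M$ be the number of pairs in the final matching. The **match rate** is $M/|H|$.

Fix bounded, strictly positive random variables $X$ and $Y$ with means $\bar x$ and $\bar y$. For a scale parameter $N$, capacities are
$$\kappa_i=\lceil NX_i\rceil,\qquad \iota_j=\lceil NY_j\rceil,$$
where the $X_i$ and $Y_j$ are independent copies of $X$ and $Y$. All limits are taken as
$$N\to\infty\quad\text{and}\quad \min\{|D|,|H|\}/N\to\infty .$$

Let $k=\mathbb E\kappa_i$ and $l=\mathbb E\iota_j$, and let $C=O(N)$ be an upper bound on all capacities. Put
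$$I=\min\{k|D|,\,l|H|\},\qquad m=\lfloor I/k\rfloor,\qquad n=\lfloor I/l\rfloor .$$
We will see that about $I$ interviews take place, and that they involve roughly the best $m$ doctors and the best $n$ hospitals. Note that $m$ and $n$ have the same order, $|km-ln|\le C$, and $C^2=o(I)$.

We write $A\approx B$ if $(A-B)/m\to0$ in probability, and $A\lesssim B$ if $(A-B)^+\approx0$. A statement holds for **almost all** agents in a group if the number of exceptions is $\approx0$.

Finally, let
$$U(x)=\frac{\mathbb E\min\{X,x\}}{\bar x},\qquad V(y)=\frac{\mathbb E\min\{Y,y\}}{\bar y}.$$
The pair $(X,Y)$ is **generic** if there are no atoms $x$ of $X$ and $y$ of $Y$ with $U(x)+V(y)=1$. This holds whenever either variable is atomless or constant.

## 3 The Match Rate with Unequal Capacities

Define
$$\theta^*=\max_{\substack{x,y\ge0\\ U(x)+V(y)\ge1}}\ \min\left\{\frac{\mathbb P(X\ge x)}{\bar x},\ \frac{\mathbb P(Y\ge y)}{\bar y}\right\}.\tag{1}$$
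The maximum exists by upper semicontinuity. It is positive and at most $\bar\theta=1/\max\{\bar x,\bar y\}$.

**Theorem 1.** *In the model of Section 2, suppose that $(X,Y)$ is generic, and let $p=\theta^*\bar x$.*

1. *$M/m\to p$ and $M/n\to\theta^*\bar y$ in probability.*
2. *Consider the doctors $d_1,\dots,d_m$. If $\mathbb P(X>x)<p$, almost all of those with $X_i>x$ are matched. If $\mathbb P(X\ge x)>p$, almost all of those with $X_i<x$ are unmatched.*
3. *Suppose that $\mathbb P(X>x^*)\le p\le\mathbb P(X\ge x^*)$ for some $x^*$ in the interior of the support of $X$. Then, for each $\varepsilon>0$, almost all matched doctors rank their match between positions $(x^*-\varepsilon)N$ and $(x^*+\varepsilon)N$ among their interviews.*

Here is the intuition for (1). Every interview that does not become a match is hoarded by exactly one party, who ends up with someone better. Suppose that doctors match at their $xN$-th best interview if they have that many, and hospitals at their $yN$-th. Then doctors hoard a share $1-U(x)$ of the interviews and hospitals hoard a share $1-V(y)$. These shares must add up to one. The two terms in the minimum are proportional to the numbers of matched doctors and matched hospitals, which must agree.

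The difficulty is that the positions at which agents match need not settle down. With constant capacities, for instance, they cycle forever. We prove the theorem through a series of lemmas that do not require them to settle.

### 3.1 The Two Phases

Extend both sides to infinite sequences with independent capacities. Hospital $h_j$ is **open to** $d_i$ if it has fewer than $\iota_j$ interviews with $d_1,\dots,d_{i-1}$. Doctor $d_i$ is open to $h_j$ if she has fewer than $\kappa_i$ interviews with $h_1,\dots,h_{j-1}$.

Pairwise stability says that $d_i$ and $h_j$ interview if and only if each is open to the other. This determines the interviews by induction on $i+j$. In the infinite market everyone fills their capacity, and the interviews of the finite market are obtained by restriction.

We call $(i,j)$ the **cell** in row $i$ and column $j$. The **rectangle** is the set of cells with $i\le m$ and $j\le n$. Let
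$$r_{ij}=\#\{j'<j: h_{j'}\text{ is open to }d_i\},\qquad a_{ij}=\#\{i'<i: d_{i'}\text{ is open to }h_j\}.$$
Three facts follow from the definitions.

- Doctor $d_i$ has $\min\{\kappa_i,r_{ij}\}$ interviews with hospitals better than $h_j$, and symmetrically for hospitals. So $(i,j)$ is an interview if and only if $r_{ij}<\kappa_i$ and $a_{ij}<\iota_j$. It is then the doctor's $(r_{ij}+1)$-th best interview and the hospital's $(a_{ij}+1)$-th best.
- The pair $(r_{ij},a_{ij})$ depends only on $\kappa_1,\dots,\kappa_{i-1}$ and $\iota_1,\dots,\iota_{j-1}$.
- The number $r_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. The reverse holds for $a_{ij}$.

Phase 2 is described by a **walk** that starts at $(1,1)$. If the current cell $(i,j)$ is an interview, the walk matches $d_i$ with $h_j$ and moves to $(i+1,j+1)$. If $h_j$ is not open to $d_i$, it discards $h_j$ and moves to $(i,j+1)$. Otherwise it discards $d_i$ and moves to $(i+1,j)$. An agent is **removed** when matched or discarded.

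**Lemma 1.** *The final matching consists of the pairs that the walk matches before it leaves the finite market. In the infinite market, $r_{ij}$ takes a single value $R_i$ on the walk's cells in row $i$, and $d_i$ is matched if and only if $\kappa_i>R_i$. Moreover, $R_i$ depends only on $\kappa_1,\dots,\kappa_{i-1}$ and the hospitals' capacities. The symmetric statements hold for the value $A_j$ of $a_{ij}$ on the walk's cells in column $j$.*

*Proof.* At $(i,j)$, the agents $d_i$ and $h_j$ are the best that remain. If they interview, stability forces them to match. If one is not open to the other, it has no interview with any remaining agent. The first claim follows by induction.

The walk moves within row $i$ only past hospitals that are not open to $d_i$. There are finitely many of these, and passing them does not change $r_{ij}$. If $\kappa_i>R_i$, then $d_i$ cannot be discarded. If $\kappa_i\le R_i$, she cannot be matched. Neither the cell at which the walk enters row $i$ nor the value of $r$ there depends on $\kappa_i,\kappa_{i+1},\dots$. The argument for columns is the same. ∎

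For a cell $(i,j)$, define the quadrants
$$Q^+=\{(i',j'):i'<i,\ j'\ge j\},\qquad Q^-=\{(i',j'):i'\ge i,\ j'<j\}.$$

**Lemma 2.** *If $(i,j)$ is an interview or a cell of the walk, each of $Q^+$ and $Q^-$ contains at most $C^2$ interviews. For each $\varepsilon>0$, with probability tending to one, all such cells with $i\le m+1$ or $j\le n+1$ satisfy $|i/m-j/n|\le\varepsilon$.*

*Proof.* At an interview, $r_{ij},a_{ij}<C$. Along the walk, $r$ and $a$ can increase only after a match, and then by at most one. So $r_{ij},a_{ij}\le C$ in both cases. A doctor with an interview in $Q^+$ is open to $h_j$, so $Q^+$ contains at most $Ca_{ij}\le C^2$ interviews. The bound for $Q^-$ is symmetric.

The difference between the two counts is $\sum_{i'<i}\kappa_{i'}-\sum_{j'<j}\iota_{j'}$, so this is at most $C^2=o(I)$ in absolute value. By Kolmogorov's maximal inequality, the two sums equal $ki+o(I)$ and $lj+o(I)$ in probability, uniformly over $i\le3m$ and $j\le3n$. As both sums are increasing, the second claim follows. ∎

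Lemma 2 lets us ignore boundaries. The expected number of interviews that satisfy exactly one of $i\le m$ and $j\le n$ is $o(I)$. The walk removes almost all of the first $m$ doctors and $n$ hospitals before it leaves the rectangle. Since $m=|D|$ or $n=|H|$, the number of other agents who have an interview in the finite market is $\approx0$.

We also need a law of large numbers with weights that may depend on the future.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences with $|\zeta_i|\le1$. Let $f_1,\dots,f_m\in[0,1]$ be any random variables with $\sum_i|f_{i+1}-f_i|=O(m/N)$. Then $\sum_if_i\zeta_i\approx0$.*

*Proof.* Split the indices into consecutive blocks of length $b=\lceil\sqrt N\rceil$, the last possibly shorter. Replacing each $f_i$ by the first value in its block changes the sum by $O(bm/N)=o(m)$. The sum of the $\zeta_i$ over a block has expected absolute value at most $\sqrt b$. So the modified sum has expected absolute value at most $(m/b+1)\sqrt b=o(m)$. ∎

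For integers $r,a\ge0$, let
$$F(r)=\mathbb P(\kappa_i>r)=\mathbb P(X>r/N),\qquad G(a)=\mathbb P(\iota_j>a)=\mathbb P(Y>a/N).$$
From now on, $\sum_i$ runs over $i\le m$ and $\sum_j$ over $j\le n$. Lemmas 1–3 give
$$M\approx\sum_iF(R_i)\approx\sum_jG(A_j).\tag{2}$$

### 3.2 How the Two Sides Rank an Interview

We next show that an interview that is early on the doctor's list is late on the hospital's, in a precise sense. Let
$$u(r)=\frac1k\sum_{r'<r}F(r')=\frac{\mathbb E\min\{\kappa_i,r\}}k,\qquad v(a)=\frac1l\sum_{a'<a}G(a').$$
Then $u(r)=U(r/N)+O(1/N)$ and $v(a)=V(a/N)+O(1/N)$, uniformly. Give each cell the coordinates
$$s=u(r_{ij}),\qquad t=1-v(a_{ij}).$$

Define step functions $\alpha$ on $[0,1)$ and $\beta$ on $(0,1]$ by
$$\alpha(\tau)=\frac{k}{F(r)}\ \text{ if }u(r)\le\tau<u(r+1),\qquad \beta(\tau)=\frac{l}{G(a)}\ \text{ if }v(a)\le1-\tau<v(a+1).$$
The function $\alpha$ is nondecreasing and at least $k$. The function $\beta$ is nonincreasing and at least $l$. The **discrepancy** of an interview is
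$$e=\int_t^s\big[\alpha(s)\beta(t)-\alpha(\tau)\beta(\tau)\big]\,d\tau .$$
The integrand is nonnegative if $t<s$ and nonpositive if $s<t$. Hence $e\ge0$. A single discrepancy can be of order $N^2$, but the average is much smaller.

**Lemma 4.** *The expected total discrepancy of the interviews in the rectangle is $o(N^2I)$.*

*Proof.* Let $\xi(w)=\int_0^w\alpha\beta$. Each step of $\alpha$ or $\beta$ has integral one, so each function has integral at most $C$. They are monotone in opposite directions, so Chebyshev's integral inequality gives $\xi(1)\le C^2$. At an interview,
$$e=(s-t)\,\frac{kl}{F(r_{ij})G(a_{ij})}+\xi(t)-\xi(s).\tag{3}$$

Consider the first term. Given $(r_{ij},a_{ij})$, the cell is an interview with probability $F(r_{ij})G(a_{ij})$. If this probability is zero, then $s=1$ or $t=0$, so $s-t\ge0$. The expected total of the first term is therefore at most
$$kl\sum_i\sum_j\mathbb E\big[u(r_{ij})+v(a_{ij})-1\big].\tag{4}$$
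Now $k\,\mathbb Eu(r_{ij})$ is the expected number of interviews of $d_i$ with $h_1,\dots,h_{j-1}$. Its sum over $i$ is at most the expected capacity of those hospitals, which is $l(j-1)$. Likewise, $\sum_jl\,\mathbb Ev(a_{ij})\le k(i-1)$. Hence (4) is at most
$$\frac{l^2n^2}2+\frac{k^2m^2}2-klmn=\frac{(km-ln)^2}2\le C^2 .$$

Consider the other two terms of (3). A doctor's interviews have $r=0,\dots,\kappa_i-1$. As $\xi$ is increasing and $F\le1$, the expected total of $\xi(s)$ over her interviews is
$$\sum_rF(r)\,\xi(u(r))\ge k\int_0^1\xi-\xi(1).$$
Similarly, the expected total of $\xi(t)$ over a hospital's interviews is at most $l\int_0^1\xi+\xi(1)$. Sum these bounds over $i\le m$ and $j\le n$. By Lemma 2, dropping the interviews outside the rectangle changes the expected totals by at most $\xi(1)\,o(I)$. So the expected total of $\xi(t)-\xi(s)$ is at most
$$C^2\big(|km-ln|+m+n+o(I)\big)=o(N^2I).\qquad∎$$

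Call $w\in[0,1]$ a **cut point** if $w=U(x)$ for some $x$ in the support of $X$, or $w=1-V(y)$ for some $y$ in the support of $Y$. **Thresholds for $w$** are nonnegative integers $r^\circ$ and $a^\circ$, depending on $N$, with $u(r^\circ)\to w$ and $1-v(a^\circ)\to w$. They exist because the steps of $u$ and $v$ tend to zero.

**Lemma 5.** *Let $r^\circ,a^\circ$ be thresholds for a cut point $w$. Among the interviews with $i\le m$ or $j\le n$, the expected number that satisfy*
$$(r_{ij}<r^\circ\text{ and }a_{ij}<a^\circ)\quad\text{or}\quad(r_{ij}\ge r^\circ\text{ and }a_{ij}\ge a^\circ)\tag{5}$$
*is $o(I)$.*

*Proof.* By Lemma 2 we may restrict attention to the rectangle. Fix a small $\varepsilon>0$. In expectation, a doctor has at most $2\varepsilon k+1$ interviews with $|s-w|\le\varepsilon$, and a hospital has at most $2\varepsilon l+1$ with $|t-w|\le\varepsilon$. These account for at most $(4\varepsilon+o(1))I$ interviews.

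For large $N$, any other interview that satisfies (5) has $s$ and $t$ on opposite sides of $[w-\varepsilon,w+\varepsilon]$. This is impossible if $w\in\{0,1\}$, so suppose that $\varepsilon<w<1-\varepsilon$. The integrand in $e$ has absolute value at least $l|\alpha(s)-\alpha(\tau)|$, and also at least $k|\beta(t)-\beta(\tau)|$. Thus
$$e\ge\frac\varepsilon2\max\Big\{l\big[\alpha(w+\tfrac\varepsilon2)-\alpha(w-\tfrac\varepsilon2)\big],\ k\big[\beta(w-\tfrac\varepsilon2)-\beta(w+\tfrac\varepsilon2)\big]\Big\}.$$

Suppose that $w=U(x)$ with $x$ in the support of $X$. Define $x'<x<x''$ by $U(x')=w-\varepsilon/4$ and $U(x'')=w+\varepsilon/4$. Then $\mathbb P(X>x')>\mathbb P(X>x'')>0$, and for large $N$,
$$\alpha(w+\tfrac\varepsilon2)-\alpha(w-\tfrac\varepsilon2)\ge\frac k{\mathbb P(X>x'')}-\frac k{\mathbb P(X>x')} .$$
So $e$ is at least a positive constant times $N^2$. If $w=1-V(y)$, the same conclusion follows using $\beta$. By Lemma 4, the expected number of these interviews is $o(I)$. Now let $\varepsilon\to0$. ∎

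### 3.3 From Interviews to Matches

Matches are a vanishing share of interviews, so Lemma 5 says nothing about them directly. The next lemma closes this gap. It splits the walk into two parts, each of which is balanced between doctors and hospitals. In the first part, doctors have to go far down their lists and hospitals do not. In the second, the roles are reversed.

**Lemma 6.** *Let $w_1<w_2$ be cut points with thresholds $(r_1,a_1)$ and $(r_2,a_2)$. There are random weights $f_i,g_j\in[0,1]$ such that*

$$\bar x\sum_if_i\approx\bar y\sum_jg_j,\tag{6}$$

$$\sum_if_iF(R_i)\approx\sum_jg_jG(A_j),\tag{7}$$

$$\sum_if_i\mathbf 1\{R_i<r_1\}+\sum_jg_j\mathbf 1\{A_j\ge a_1\}\approx0,\tag{8}$$

$$\sum_i(1-f_i)\mathbf 1\{R_i\ge r_2\}+\sum_j(1-g_j)\mathbf 1\{A_j<a_2\}\approx0.\tag{9}$$

By (2) and $\bar xm\approx\bar yn$, equations (6) and (7) then also hold for the weights $1-f_i$ and $1-g_j$.

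*Proof.* We construct the weights and then verify each property.

*The strip.* Let the **strip** $S$ be the set of interviews with $r_1\le r_{ij}<r_2$ and $a_2\le a_{ij}<a_1$. Let $\sigma_i$ and $\sigma'_j$ be the numbers of strip interviews of $d_i$ and $h_j$. Let $\pi_i$ count the interviews of $d_i$ that satisfy the condition on $r$, and let $\pi'_j$ count those of $h_j$ that satisfy the condition on $a$.

Then $\pi_i$ is a function of $\kappa_i$ alone, with mean $(w_2-w_1+o(1))k$. Likewise, $\pi'_j$ is a function of $\iota_j$ alone, with mean $(w_2-w_1+o(1))l$. Lemma 5, applied to $w_1$ and $w_2$, gives
$$\mathbb E\sum_i|\pi_i-\sigma_i|+\mathbb E\sum_j|\pi'_j-\sigma'_j|=o(I).\tag{10}$$

At a cell $(i,j)$ of the walk, put
$$Z=\sum_{i'<i}\sigma_{i'}-\sum_{j'<j}\sigma'_{j'}=|S\cap Q^+|-|S\cap Q^-| .$$
Each step changes $Z$ by at most $C$, and $|Z|\le C^2$ by Lemma 2. By the monotonicity of $r$ and $a$,
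$$\begin{aligned}S\cap Q^-\ne\emptyset&\ \Longrightarrow\ R_i\ge r_1\text{ and }A_j<a_1,\\ S\cap Q^+\ne\emptyset&\ \Longrightarrow\ R_i<r_2\text{ and }A_j\ge a_2.\end{aligned}\tag{11}$$

*The weights.* Stop the walk when it leaves the rectangle. Let $Z_i$ and $Z'_j$ be the values of $Z$ at the cells where $d_i$ and $h_j$ are removed. Give the final value of $Z$ to the agents not yet removed. Their number is $\approx0$, so they are negligible in every sum below.

Fix $\eta>0$. Let $\chi$ equal one on $(-\infty,-\eta N^2]$, equal zero on $[\eta N^2,\infty)$, and be linear in between. Set $f_i=\chi(Z_i)$ and $g_j=\chi(Z'_j)$. The walk takes at most $m+n$ steps, so both sequences have total variation $O(m/N)$, as Lemma 3 requires.

*Proof of (7).* Matched partners are removed at the same cell, so they have the same weight. Hence
$$\sum_if_i\mathbf 1\{\kappa_i>R_i\}\approx\sum_jg_j\mathbf 1\{\iota_j>A_j\}.$$
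By Lemma 1, the variables $\mathbf 1\{\kappa_i>R_i\}-F(R_i)$ are martingale differences, and so are $\mathbf 1\{\iota_j>A_j\}-G(A_j)$. Apply Lemma 3 to each side.

*Proof of (6).* Let $\Phi(z)=\int_0^z\chi$. A step that changes $Z$ by $\Delta$ changes $\Phi(Z)$ by $\chi(Z)\Delta+O(1)$. The total change in $\Phi(Z)$ is at most $C^2$ in absolute value. Summing over the steps shows that
$$\sum_if_i\sigma_i-\sum_jg_j\sigma'_j=o(I)$$
in probability. By (10), we may replace $\sigma_i,\sigma'_j$ by $\pi_i,\pi'_j$. By Lemma 3, applied to $(\pi_i-\mathbb E\pi_i)/C$ and its counterpart, we may replace these by their means. Dividing by $(w_2-w_1)N$ gives (6).

*Proof of (8) and (9).* We treat the doctors; the argument for hospitals exchanges rows and columns. Call $d_i$ **outside** if $R_i\notin[r_1,r_2)$. By (11), a removed doctor who contributes to (8) or (9) is outside and has $|Z_i|\le\eta N^2$. We show that there are few such doctors.

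Call a strip interview **extreme** if it is among the first or last $\lceil\sqrt\eta N\rceil$ strip interviews of its hospital. Suppose that $d_i$ is outside and is removed at $(i,j)$. There are two cases.

- If $R_i<r_1$, then $Z_i=|S\cap Q^+|$ by (11), and her strip interviews lie in columns $j'\ge j$. Each one that is not extreme is preceded in its column by at least $\sqrt\eta N$ strip interviews, all in $Q^+$.
- If $R_i\ge r_2$, then $-Z_i=|S\cap Q^-|$, and her strip interviews lie in columns $j'<j$. Each one that is not extreme is followed in its column by at least $\sqrt\eta N$ strip interviews, all in $Q^-$.

So if $|Z_i|\le2\eta N^2$, she has at most $2\sqrt\eta N$ strip interviews that are not extreme.

Let $\psi(z)$ equal one for $|z|\le\eta N^2$, equal zero for $|z|\ge2\eta N^2$, and be linear in between. Counting the extreme interviews by hospital, we have, in probability,
$$\sum_i\psi(Z_i)\mathbf 1\{d_i\text{ is outside}\}\,\sigma_i\le2\sqrt\eta Nm+2\lceil\sqrt\eta N\rceil n+o(I).$$
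Replace $\sigma_i$ by $\pi_i$ using (10). Then apply Lemma 3 with the weights $\psi(Z_i)$ and the martingale differences $\mathbf 1\{d_i\text{ is outside}\}(\pi_i-\mathbb E\pi_i)/C$. This gives
$$\sum_i\psi(Z_i)\mathbf 1\{d_i\text{ is outside}\}\lesssim B\sqrt\eta\,m$$
for a constant $B$ that does not depend on $\eta$.

Thus, for each fixed $\eta$, (6) and (7) hold, and (8) and (9) hold up to a constant times $\sqrt\eta\,m$. Letting $\eta$ tend to zero sufficiently slowly with $N$ completes the proof. ∎

The last lemma relates cut points to $\theta^*$. For $0<\theta<\bar\theta$, let
$$x_\theta=\min\{x\ge0:\mathbb P(X>x)\le\theta\bar x\},\qquad y_\theta=\min\{y\ge0:\mathbb P(Y>y)\le\theta\bar y\}.$$
The point $x_\theta$ lies in the support of $X$, is nonincreasing in $\theta$, and satisfies $\mathbb P(X\ge x_\theta)\ge\theta\bar x$. The analogous statements hold for $y_\theta$.

**Lemma 7.** *Suppose that $(X,Y)$ is generic. Then $U(x_\theta)+V(y_\theta)$ is greater than one if $0<\theta<\theta^*$, and less than one if $\theta^*<\theta<\bar\theta$.*

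*Proof.* If the sum is at least one, then $(x_\theta,y_\theta)$ is feasible in (1), so $\theta^*\ge\theta$. This proves the second claim.

Let $\theta<\theta^*$, and let $(x,y)$ attain (1). Then $x_\theta\ge x$ and $y_\theta\ge y$, so the sum is at least one. Suppose that it equals one. By monotonicity, it also equals one at each $\theta'\in(\theta,\theta^*)$. As $U$ and $V$ are strictly increasing on the supports, $x_{\theta'}=x_\theta$ and $y_{\theta'}=y_\theta$. Then
$$\mathbb P(X>x_\theta)\le\theta\bar x<\theta'\bar x\le\mathbb P(X\ge x_\theta),$$
so $x_\theta$ is an atom. So is $y_\theta$, which contradicts genericity. ∎

*Proof of Theorem 1.* In each use of Lemma 6, the thresholds that we do not specify are arbitrary.

*Part 1, upper bound.* If $\theta^*=\bar\theta$, the bound follows from $M\lesssim\min\{m,n\}$. Otherwise, take $\theta\in(\theta^*,\bar\theta)$. By Lemma 7, we may apply Lemma 6 with
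$$w_1=U(x_\theta),\quad w_2=1-V(y_\theta),\quad r_1=\lceil Nx_\theta\rceil,\quad a_2=\lceil Ny_\theta\rceil .$$
We have $F(r)\le\theta\bar x$ for $r\ge r_1$, and $G(a)\le\theta\bar y$ for $a\ge a_2$. By (2) and (6)–(9),
$$M\approx\sum_if_iF(R_i)+\sum_j(1-g_j)G(A_j)\lesssim\theta\bar x\sum_if_i+\theta\bar y\sum_j(1-g_j)\approx\theta\bar xm .$$

*Part 1, lower bound.* Take $\theta\in(0,\theta^*)$. By Lemma 7, we may apply Lemma 6 with
$$w_1=1-V(y_\theta),\quad w_2=U(x_\theta),\quad a_1=\lceil Ny_\theta\rceil,\quad r_2=\lceil Nx_\theta\rceil .$$
We have $F(r)>\theta\bar x$ for $r<r_2$, and $G(a)>\theta\bar y$ for $a<a_1$. Hence
$$M\approx\sum_i(1-f_i)F(R_i)+\sum_jg_jG(A_j)\gtrsim\theta\bar x\sum_i(1-f_i)+\theta\bar y\sum_jg_j\approx\theta\bar xm .$$
Letting $\theta\to\theta^*$ in both bounds proves part 1.

*Parts 2 and 3.* Let $x_1<x_2$ be points in the support of $X$. Apply Lemma 6 with $w_1=U(x_1)$, $w_2=U(x_2)$, $r_1=\lceil Nx_1\rceil$, and $r_2=\lceil Nx_2\rceil$. We make two claims.

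(A) If $\mathbb P(X>x_1)<p$, then $R_i<r_2$ for almost all $i\le m$.

(B) If $\mathbb P(X\ge x_2)>p$, then $R_i\ge r_1$ for almost all $i\le m$.

For (A), let $\theta_1=\mathbb P(X>x_1)/\bar x$ and take $\theta\in(\theta_1,\theta^*)$. Then $x_\theta\le x_1$, so Lemma 7 gives $V(y_\theta)>1-w_1$. Thus, for large $N$, we have $a_1\le Ny_\theta$, and so $G(a)>\theta\bar y$ for all $a<a_1$. By (6)–(8),
$$\theta\bar x\sum_if_i\approx\theta\bar y\sum_jg_j\lesssim\sum_jg_jG(A_j)\approx\sum_if_iF(R_i)\lesssim\theta_1\bar x\sum_if_i .$$
So $\sum_if_i\approx0$, and (9) gives (A).

For (B), let $\theta_2=\mathbb P(X\ge x_2)/\bar x$ and take $\theta\in(\theta^*,\theta_2)$. For large $N$, we have $G(a)\le\theta\bar y$ for all $a\ge a_2$. This is trivial if $\theta\bar y\ge1$. Otherwise $\theta<\bar\theta$ and $x_\theta\ge x_2$, so Lemma 7 gives $V(y_\theta)<1-w_2$, and hence $a_2\ge Ny_\theta$. Also, $F(r)\ge\theta_2\bar x$ for $r<r_2$. By (6), (7), and (9),
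$$\theta_2\bar x\sum_i(1-f_i)\lesssim\sum_i(1-f_i)F(R_i)\approx\sum_j(1-g_j)G(A_j)\lesssim\theta\bar x\sum_i(1-f_i).$$
So $\sum_i(1-f_i)\approx0$, and (8) gives (B).

Now suppose that $0<\mathbb P(X>x)<p$. Let $x_1$ be the largest point of the support that is at most $x$, and let $x_2>x$ be a point of the support. By (A) and Lemma 1, almost all doctors with $i\le m$ and $X_i\ge x_2$ are matched. We can choose $x_2$ to make $\mathbb P(x<X<x_2)$ arbitrarily small. This proves the first half of part 2. The second half follows in the same way from (B), with $x_2$ the smallest point of the support that is at least $x$.

For part 3, apply (A) to two points just above $x^*$, and (B) to two points just below it. The result follows because a matched doctor is matched at her $(R_i+1)$-th best interview. ∎

## 4 Capacities That Fill Positions

### 4.1 When Balance on Average Is Enough

Let $x_{\min}$ and $y_{\min}$ be the smallest points of the two supports.

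**Proposition 1.** *Suppose that $|D|=|H|$ and that $(X,Y)$ is generic. The match rate converges in probability to $\theta^*\min\{\bar x,\bar y\}$. This limit is one if and only if*
$$\bar x=\bar y\le x_{\min}+y_{\min}.$$

*Proof.* The limit follows from Theorem 1, since $n/|H|\to\min\{\bar x,\bar y\}/\bar y$. By (1), it equals one if and only if $\bar x=\bar y$ and some feasible pair has $\mathbb P(X\ge x)=\mathbb P(Y\ge y)=1$. The latter equalities say that $x\le x_{\min}$ and $y\le y_{\min}$. On that range, $U(x)+V(y)=(x+y)/\bar x$. ∎

In particular, if one side has constant capacity, equal means suffice however dispersed the other side is. At equal means, a loss requires dispersion on both sides.

**Example 1.** Let $|D|=|H|$, and let $X$ and $Y$ be uniform on $[1-\delta,1+\delta]$, where $0<\delta\le1$. On the support, $1-U(x)=\delta\,\mathbb P(X\ge x)^2$. So the limiting match rate is
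$$\min\{1,\ 1/\sqrt{2\delta}\}.$$
Capacities can range from half the mean to one and a half times the mean at no cost. Beyond that, the match rate falls, reaching $1/\sqrt2$ at $\delta=1$.

**Example 2.** Let $|D|=|H|$ and $0<\gamma<1$. Let $X$ and $Y$ each equal $1$ with probability $\gamma$, and $\gamma/3$ otherwise. Then $U(\gamma/3)=V(\gamma/3)<1/2$. So the pair is generic, and every feasible $(x,y)$ has a coordinate above $\gamma/3$. The limiting match rate is $\gamma$. It can therefore be arbitrarily small, although the two sides are statistically identical and every capacity tends to infinity.

### 4.2 The Optimal Cap

Suppose that $|D|/|H|\to\rho\in(0,\infty)$ and that doctors have excess capacity, so that $\rho\bar x>\bar y$. A cap of $\lceil Nc\rceil$ interviews per doctor replaces $X$ by $\min\{X,c\}$. Write $\bar x_c$ for the mean of this variable and $\theta^*_c$ for the resulting value of (1).

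If $Y$ is atomless, Theorem 1 applies to every cap, and the limiting match rate is
$$W(c)=\min\{\rho\bar x_c,\bar y\}\,\theta^*_c .$$
The **balancing cap** $c_0$ is defined by $\rho\bar x_{c_0}=\bar y$. It equates the total capacities of the two sides.

A cap below $c_0$ leaves some hospital slots empty, but it also makes doctors more alike. Which effect wins depends on
$$\lambda(y)=\mathbb E[Y-y\mid Y\ge y],$$
the expected remaining capacity of a hospital that has used $y$ units. The variable $Y$ has **decreasing mean residual life** if $\lambda$ is nonincreasing wherever it is defined. This holds if $Y$ has a log-concave density (Bagnoli and Bergstrom, 2005).

**Proposition 2.** *Suppose that $Y$ is atomless and that its support is an interval.*

1. *For all $X$ and $\rho$ with $\rho\bar x>\bar y$, the function $W$ is nonincreasing on $[c_0,\infty)$.*
2. *If $Y$ has decreasing mean residual life, then for all such $X$ and $\rho$, the function $W$ is nondecreasing on $(0,c_0]$. Hence the balancing cap maximizes the limiting match rate.*
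3. *Otherwise, there are such $X$ and $\rho$, and a cap $c<c_0$, with $W(c)>W(c_0)$.*

*Proof.* For part 1, let $c_0\le c<c'$, and let $(x,y)$ attain $\theta^*_{c'}$. Since $\bar x_c\le\bar x_{c'}$, the pair $(\min\{x,c\},y)$ is feasible under the cap $c$ and has at least the same value. So $\theta^*_c\ge\theta^*_{c'}$.

For $c\le c_0$, we can rewrite (1) as
$$\frac{W(c)}\rho=\max\ \min\Big\{\mathbb P(X\ge x),\ \frac{\bar x_c\,\mathbb P(Y\ge y)}{\bar y}\Big\},$$
where the maximum is over $x\in[0,c]$ and $y\ge0$ with $\mathbb P(Y\ge y)>0$ such that
$$\bar y\,\mathbb E\min\{X,x\}\ \ge\ \bar x_c\,\mathbb P(Y\ge y)\,\lambda(y).\tag{12}$$

For part 2, let $c<c'\le c_0$, and let $(x,y)$ be optimal under $c$. As $Y$ is atomless, there is $y'\ge y$ with $\bar x_{c'}\mathbb P(Y\ge y')=\bar x_c\mathbb P(Y\ge y)$. Since $\lambda(y')\le\lambda(y)$, the pair $(x,y')$ satisfies (12) under $c'$. It has the same value, so $W(c')\ge W(c)$.

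For part 3, take $y_1<y_2$ with $\lambda_1=\lambda(y_1)<\lambda(y_2)=\lambda_2$. Put $q_1=\mathbb P(Y\ge y_1)$ and $q_2=\mathbb P(Y\ge y_2)$. Since $\mathbb E(Y-y)^+$ is nonincreasing in $y$, we have $\bar y\ge q_1\lambda_1\ge q_2\lambda_2$. In particular, $q_1>q_2$.

Let $X$ take the values $\lambda_1/3$, $2\lambda_1/3$, and $b$ with probabilities $1/2$, $1/4$, and $1/4$. Choose $b>\lambda_1$ so large that $\bar x>\bar y/(2q_2)$. Set $\rho=2q_2$, so that $\bar x_{c_0}=\bar y/(2q_2)$. Define $c<c_0$ by $\bar x_c=\bar y/(2q_1)$.

Let $x=2\lambda_1/3$. Then $\mathbb E\min\{X,x\}=\lambda_1/2\le\bar x_c$, so $x\le c$. Under the cap $c$, the pair $(x,y_1)$ satisfies (12) with equality and has value $1/2$.

Under the cap $c_0$, a pair $(x',y')$ with value at least $1/2$ must have $x'\le x$. Because the support of $Y$ is an interval and $0<q_2<1$, it must also have $y'\le y_2$. The left side of (12) is then at most $\bar y\lambda_1/2$, while the right side is at least $\bar y\lambda_2/2$. So no such pair is feasible, and $W(c_0)<\rho/2\le W(c)$. ∎

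## 5 Conclusion

Giving everyone the same interview capacity does two things: it balances the two sides, and it removes differences within each side. We have separated these effects under common preferences. In the limit, differences within the sides are harmless up to an explicit boundary. Past it, they can leave most of the market unmatched, and the loss falls on agents with low capacity at every rank. When hospital capacity has a log-concave density, a regulator who can only cap doctors should still aim for equal totals, but this need not fill the positions.

Our results are limits, and we have not quantified the error at any given capacity. They leave the non-generic case open. They also rely on common preferences, on capacities that are independent of rank, and on agents who accept their best invitations. A doctor with low capacity who understood the threshold would want to decline her best invitations. How much of the loss such behavior would recover is an open question.
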